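\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\diag}{diag}

\title{Global convergence and stagnation of the exact thick-restart
cross-product free Jacobi--Davidson method with a fixed interior target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cross-product free Jacobi--Davidson method (CPF-JDGSVD) computes the generalized singular values of a matrix pair closest to a target $\tau$ by standard Rayleigh--Ritz extraction and thick-restart. Its inner iterations are designed to imitate the exact method, in which the correction equations are solved without error. We ask whether the exact method converges when these equations use a fixed interior target.

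With the usual restart, it need not. For all restart dimensions $k_{\max}\ge k_{\min}+2$, there is a pair with an orthonormal stacked matrix on which, for small tolerances, the method can run forever, and the expected number of outer iterations from a random start is infinite. Still, barring breakdown, at least $k_{\min}-2$ right generalized singular vectors are always approached along a subsequence of the cycles.

We then let the restart retain $k_-\ge1$ Ritz values below $\tau$ and $k_+\ge1$ above it, where the pair has at least that many distinct generalized singular values on the two sides. The searching subspaces now converge globally and linearly to the nearest $k_--1$ and $k_+-1$ right vectors on these sides, provided that they are present in the starting vector. No condition on the gaps or on the length of a cycle is needed, the convergence factor is explicit, and the bound does not depend on the order of the matrices. The spare Ritz value on each side cannot in general be dropped.
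\end{abstract}

\noindent{\bf Key words.} Generalized singular value decomposition, Jacobi--Davidson method, thick-restart, Rayleigh--Ritz extraction, interior target, global convergence, stagnation

\medskip
\noindent{\bf AMS subject classifications.} 65F15, 15A18, 37N30

\section{Introduction}\label{sec:1}

The generalized singular value decomposition (GSVD), due to Van Loan \cite{vanloan} and to Paige and Saunders \cite{paige}, diagonalizes two matrices simultaneously. For large matrices one usually wants only the few components near a prescribed point.

Let $A\in\mathbb{R}^{m\times n}$ and $B\in\mathbb{R}^{p\times n}$ form a regular pair, which means that $M=A^TA+B^TB$ is positive definite. A nontrivial GSVD component $(\alpha,\beta,u,v,x)$ satisfies
\[
Ax=\alpha u,\qquad Bx=\beta v,\qquad \beta A^Tu=\alpha B^Tv
\]
with unit vectors $u,v$, with $\alpha,\beta>0$ and with $\alpha^2+\beta^2=1$. Its generalized singular value is $\sigma=\alpha/\beta$. Let the target $\tau>0$ differ from all generalized singular values. We label the \emph{distinct} ones, including $0$ and $\infty$ if they occur, by their position:
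\begin{equation}\label{label}
\cdots<\sigma_{-2}<\sigma_{-1}<\tau<\sigma_1<\sigma_2<\cdots .
\end{equation}

Huang and Jia \cite{hj} propose the CPF-JDGSVD algorithm for the components closest to $\tau$. It applies the standard extraction to a right searching subspace $\X$ and the left subspaces $A\X$ and $B\X$. It expands $\X$ by a correction equation with the fixed shift $\tau$, and it switches to a dynamic shift once the relative residual is below a tolerance $fixtol$. When $\dim\X=k_{\max}$, it restarts with the $k_{\min}$ approximations closest to $\tau$; the defaults are $k_{\min}=3$ and $k_{\max}=30$. We call this the \emph{nearest restart}. The inner stopping criteria in \cite{hj} are chosen so that the algorithm imitates its exact counterpart. Whether that counterpart converges, or even reaches the switching point, is not studied there.

Global convergence of restarted projection methods is known for extreme eigenvalues of symmetric matrices, by the work of Sorensen \cite{sorensen}, of Crouzeix, Philippe and Sadkane \cite{cps}, and of Aishima \cite{aishima15,aishima17}. Aishima \cite{aishima20} also treats harmonic Ritz pairs near a target. These results rest on the monotonicity of the retained values. Standard Ritz values near an interior target have no such monotonicity, and they may be spurious \cite{morgan}. The analyses of the extraction by Jia and Stewart \cite{js} and by Shao \cite{shao} start from an accurate subspace, and the analysis of a randomized Jacobi--Davidson method by Grigori, Park and Simunec \cite{gps} is local. We know of no global result for the restarted standard extraction at an interior target. On the negative side, Embree \cite{embree} shows that restarting with exact shifts can fail for nonsymmetric matrices.

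The usual remedy is to change the extraction, as is done for the GSVD in \cite{hjharm,hjref}. For matrix pairs this has a price: one harmonic method in \cite{hjharm} applies $(B^TB)^{-1}$, and the other gives up freedom from cross products. It is therefore worth knowing what the standard extraction can guarantee.

In this paper we prove three results on the exact algorithm with the fixed shift.
\begin{enumerate}
\item With the nearest restart and any $k_{\max}\ge k_{\min}+2$, there is a pair with $M=I$ on which the algorithm may never stop if the tolerances are small. From a random start, it needs more than $N$ outer iterations with probability at least $c/N$ (Theorem~\ref{thm:stag}).
\item With the same restart and no breakdown, the subspaces always approach at least $k_{\min}-2$ right vectors, linearly along a subsequence (Theorem~\ref{thm:near}).
\item Let the restart retain instead a block of consecutive Ritz values with $k_-\ge1$ of them below $\tau$ and $k_+\ge1$ above it. If $\sigma_{-k_-}$ and $\sigma_{k_+}$ exist, then every component strictly between them that is present in the starting vector converges globally and linearly (Theorems~\ref{thm:main} and \ref{thm:ritz}). The two end components need not converge (Theorem~\ref{thm:sharp}).
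\end{enumerate}
Thus two Ritz values on each side secure both neighbors of $\tau$, and hence the closest component, even with a single expansion per cycle. In place of monotone Ritz values, the proof uses a monotone unnormalized residual and a graded norm of the vector that generates $\X$.

Section~\ref{sec:2} describes the algorithm as a rational filter. Section~\ref{sec:3} contains the convergence results and Section~\ref{sec:4} the examples of stagnation. Section~\ref{sec:5} concludes.

We work in exact arithmetic and before any deflation. In $\mathbb{R}^n$, the symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $\perp$ and $\angle$ refer to the $M$-inner product, and $\|\cdot\|_2$ is the Euclidean norm.

\section{The exact CPF-JDGSVD algorithm}\label{sec:2}

\subsection{Extraction and subspace expansion}

Define
\[
H=\frac{M^{-1}(A^TA-\tau^2B^TB)}{1+\tau^2},\qquad
\lambda(\sigma)=\frac{\sigma^2}{1+\sigma^2}-\frac{\tau^2}{1+\tau^2}.
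\]
The matrix $H$ is self-adjoint and nonsingular. Its distinct eigenvalues are $\lambda_i=\lambda(\sigma_i)$, and $\lambda_i$ has the sign of $i$. They lie in the interval $\lambda([0,\infty])$, which has length one and contains $0$. On this interval we put $d(\lambda(\sigma))=|\sigma-\tau|$.

Write the starting vector as $x_0=\sum_{i\ne0}c_ix_i$ with $\|x_0\|=1$, where $x_i$ is a right generalized singular vector for $\sigma_i$ with $\|x_i\|=1$. For a multiple $\sigma_i$, this selects $x_i$ along the projection of $x_0$. All iterates stay in the span of the $x_i$ with $c_i\ne0$. We write $z^{(i)}=\langle z,x_i\rangle$.

The extraction in \cite{hj} is the Rayleigh--Ritz procedure for $H$ on $\X$. An approximate component $(\tilde\alpha,\tilde\beta,\tilde u,\tilde v,\tilde x)$ has $A\tilde x=\tilde\alpha\tilde u$ and $B\tilde x=\tilde\beta\tilde v$, and it corresponds to the Ritz pair $(\mu,\tilde x)$ with $\mu=\lambda(\tilde\alpha/\tilde\beta)$. Its residual $r=\tilde\beta A^T\tilde u-\tilde\alpha B^T\tilde v$ satisfies
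\begin{equation}\label{res}
\tilde\alpha\tilde\beta\,r=M(H-\mu I)\tilde x .
\end{equation}
The algorithm selects the Ritz pair with the least $d(\mu)$, and it stops if
\begin{equation}\label{stop}
\|r\|_2\le(\tilde\beta\|A\|_1+\tilde\alpha\|B\|_1)\cdot tol .
\end{equation}
The same test with $fixtol$ triggers the dynamic shift. Until then, $\X$ is expanded by the solution of
\begin{equation}\label{corr}
(I-\tilde y\tilde x^T)(A^TA-\tau^2B^TB)(I-\tilde x\tilde y^T)t=-r,\qquad
\tilde y^Tt=0,\quad \tilde y=M\tilde x .
\end{equation}
By \eqref{res}, $t$ is a nonzero combination of $\tilde x$ and $H^{-1}\tilde x$ that is orthogonal to $\tilde x$. The new subspace is therefore $\X+{\rm span}\{H^{-1}\tilde x\}$, as usual for exact Jacobi--Davidson methods \cite{sv}. We use this subspace also in the exceptional case that \eqref{corr} has no solution.

Suppose that $\X=\K_l(z):={\rm span}\{z,Hz,\dots,H^{l-1}z\}$ has dimension $l$. We recall some standard facts \cite{saad}. The Ritz values are simple. The monic polynomial $\pi$ with these zeros satisfies $\pi(H)z\perp\X$, and it minimizes $\|\pi(H)z\|$ among monic polynomials of degree $l$. The Ritz vector for $\mu$ is a multiple of $g(H)z$, where $g(\lambda)=\pi(\lambda)/(\lambda-\mu)$.

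For the selected $\mu$ we have $g(0)\ne0$, because a Ritz value $0$ would be the selected one. Hence the expanded subspace is
\begin{equation}\label{expand}
\K_{l+1}(H^{-1}z)=\X+H^{-1}\X .
\end{equation}
It is larger than $\X$ unless $\X$ is invariant. In that case all approximations are exact and the iteration ends, which we call a \emph{breakdown}.

\subsection{Thick-restart}

Put $k=k_{\max}$ and $s=k_{\max}-k_{\min}\ge1$. Let $\X_j$, $j\ge0$, be the $k$-dimensional subspace at the end of cycle $j$. A thick-restart \cite{ssw} replaces it by the span $\Y_j$ of $k_{\min}$ Ritz vectors. We consider two rules.
\begin{itemize}
\item The \emph{nearest restart} retains the $k_{\min}$ Ritz values with the least $d(\mu)$. Ties are broken arbitrarily.
\item The \emph{bracketing restart} has parameters $k_-,k_+\ge1$ with $k_-+k_+\le k_{\min}$. It retains any $k_{\min}$ consecutive Ritz values that include the $k_-$ largest negative ones and the $k_+$ smallest nonnegative ones. If a side has fewer, all Ritz values on that side are retained.
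\end{itemize}
Both rules retain the selected Ritz pair, and they have the same cost.

Factor the Ritz polynomial of $\X_j$ as $\pi_j=\phi_j\psi_j$, where the monic polynomial $\psi_j$ has the $s$ discarded values as its zeros. If $\X_j=\K_k(z_j)$, the formula for the Ritz vectors gives $\Y_j=\K_{k-s}(\psi_j(H)z_j)$. By \eqref{expand}, it follows inductively that $\X_j=\K_k(z_j)$ with
\begin{equation}\label{filter}
z_0=H^{1-k}x_0,\qquad z_{j+1}=R_j(H)z_j,\qquad
R_j(\lambda)=\frac{\psi_j(\lambda)}{\lambda^s}=\prod_{\psi_j(\mu)=0}\Big(1-\frac{\mu}{\lambda}\Big).
\end{equation}
This is the familiar description of a restart as a filter \cite{sorensen,dmb}.

\subsection{Basic estimates}

Our analysis follows the unnormalized residual norm
\[
\rho_j=\|\pi_j(H)z_j\|,
\]
which is positive unless $\X_j$ is invariant.

\begin{lemma}\label{lem:basic}
The following statements hold for both restarts.

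{\rm(i)} $\rho_{j+1}\le\rho_j\le1$.

{\rm(ii)} If $\mu<\mu'$ are consecutive Ritz values of $\X_j$, then
\[
\sum_{\mu<\lambda_l<\mu'}|z_j^{(l)}|^2\ge\tfrac12\rho_j^2 .
\]

{\rm(iii)} If $\eta_i$ is the distance from $\lambda_i$ to the other eigenvalues, then
\[
|z_j^{(i)}|\sin\angle(x_i,\X_j)\le(2/\eta_i)^k\rho_j .
\]
\end{lemma}

\begin{proof}
(i) By \eqref{filter},
\begin{equation}\label{same}
H^s\phi_j(H)z_{j+1}=\pi_j(H)z_j .
\end{equation}
The polynomial $\lambda^s\phi_j(\lambda)$ is monic of degree $k$, so the minimality of $\pi_{j+1}$ gives $\rho_{j+1}\le\rho_j$. Likewise $\rho_0\le\|H^kz_0\|=\|Hx_0\|\le1$.

(ii) Drop the index $j$ and write $\pi=(\lambda-\mu)(\lambda-\mu')g$. Since $\pi(H)z\perp g(H)z$, we have $\sum_l(\pi g)(\lambda_l)|z^{(l)}|^2=0$. The polynomial $\pi g$ is negative on $(\mu,\mu')$ and nonnegative elsewhere. All eigenvalues and Ritz values lie in an interval of length one, so $\pi^2\le|\pi g|\le1$ on the spectrum. Therefore
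\[
\rho^2\le\sum_l|(\pi g)(\lambda_l)|\,|z^{(l)}|^2
=2\sum_{\mu<\lambda_l<\mu'}|(\pi g)(\lambda_l)|\,|z^{(l)}|^2
\le2\sum_{\mu<\lambda_l<\mu'}|z^{(l)}|^2 .
\]

(iii) Let $e$ zeros of $\pi$ lie within $\eta_i/2$ of $\lambda_i$, and let $g$ be $\pi$ with these linear factors removed. Then
\[
|g(\lambda_i)|\ge(\eta_i/2)^{k-e},\qquad
|g(\lambda_l)|\le(2/\eta_i)^e|\pi(\lambda_l)|\quad(l\ne i).
\]
If $e=0$, the first inequality gives $|z^{(i)}|\le(2/\eta_i)^k\rho$. If $e\ge1$, the vector $g(H)z/g(\lambda_i)$ lies in $\X$ and differs from $z^{(i)}x_i$ by at most $(2/\eta_i)^k\rho$ in norm.
\end{proof}

Part (ii) is a quantitative form of the classical fact that an eigenvalue lies between any two Ritz values of a Krylov subspace. It says that these eigenvalues carry a weight at least comparable to $\rho_j$.

\section{Convergence of the outer iterations}\label{sec:3}

In this section the shift stays fixed and the iteration is continued without a stopping test.

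\subsection{The bracketing restart}

Assume that $\sigma_{-k_-}$ and $\sigma_{k_+}$ exist. Put
\[
a=\frac1{\lambda_{-k_-}}\le-1,\qquad b=\frac1{\lambda_{k_+}}\ge1,\qquad
\mathcal I=\{i\ne0:\ -k_-<i<k_+\}.
\]
Then $1/\lambda_i\notin[a,b]$ exactly when $i\in\mathcal I$.

\begin{theorem}\label{thm:main}
Let the bracketing restart be used, with any $k_{\max}>k_{\min}\ge k_-+k_+$. If $i\in\mathcal I$ and $c_i\ne0$, then every cycle $j$ satisfies
\begin{equation}\label{main}
\sin\angle(x_i,\X_j)\le\frac{C}{|c_i|}\,\gamma_i^{\,sj},\qquad
\gamma_i=\frac{b-a}{|2/\lambda_i-a-b|}<1 .
\end{equation}
The constant $C$ depends only on $k_{\max}$ and $\lambda_{-k_-},\dots,\lambda_{k_+}$. If a breakdown occurs, the final subspace contains $x_i$.
\end{theorem}

We first locate the discarded Ritz values. A discarded $\mu\ge0$ is preceded by at least $k_+$ nonnegative Ritz values. By Lemma~\ref{lem:basic}(ii), each gap between these $k_++1$ values contains an eigenvalue, so $\mu>\lambda_{k_+}$. Similarly, a discarded $\mu<0$ satisfies $\mu<\lambda_{-k_-}$. Thus
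\begin{equation}\label{loc}
a<1/\mu<b\qquad\text{for every discarded }\mu .
\end{equation}
The main step is to show that $\rho_j$ grows no faster than the filter does at either end of $[a,b]$, up to a small floor $\delta$.

\begin{lemma}\label{lem:key}
For every $\delta>0$ there is a constant $C_0=C_0(k,a,b,\delta)$ such that
\begin{equation}\label{key}
\rho_j\le C_0\prod_\mu|\mu|\max\{b-1/\mu,\delta\},\qquad
\rho_j\le C_0\prod_\mu|\mu|\max\{1/\mu-a,\delta\},
\end{equation}
where $\mu$ runs over the $sj$ values discarded from $\X_0,\dots,\X_{j-1}$.
\end{lemma}

\begin{proof}
We prove the first inequality. The second follows by exchanging the two sides.

Put $Q=\lceil2b/\delta\rceil$ and $\Gamma=\sqrt{2Q}\,(bQ)^k$. Divide $(0,b]$ into the intervals $S_h=((h-1)b/Q,\,hb/Q]$, $h=1,\dots,Q$, and define
\[
N_{j,h}=\Big(\sum_{1/\lambda_l\in S_h}|z_j^{(l)}|^2\Big)^{1/2},\qquad
\Lambda_j=\max\Big\{\rho_j,\ \max_{1\le h\le Q}\Gamma^hN_{j,h}\Big\}.
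\]
Then $\rho_j\le\Lambda_j$ and $\Lambda_0\le b^{k-1}\Gamma^Q$. It therefore suffices to prove that
\begin{equation}\label{step}
\Lambda_{j+1}\le G\Lambda_j,\qquad
G=\prod_{\psi_j(\mu)=0}|\mu|\max\{b-1/\mu,\delta\}.
\end{equation}
A factor of $G$ with $\mu<0$ is at least $1$, and a factor with $\mu>0$ is at least $\delta/b\ge1/Q$. Hence $G\ge Q^{-s}$. We compare $G$ with
\[
|R_j(\lambda)|=\prod_{\psi_j(\mu)=0}|\mu|\,|1/\lambda-1/\mu| .
\]

Suppose first that all discarded values are negative. Then $G\ge1$, and $|R_j(\lambda)|\le G$ whenever $1/\lambda\in(0,b]$. Together with $\rho_{j+1}\le\rho_j$, this proves \eqref{step}.

Otherwise, let $\mu_*$ be the smallest positive discarded value, and let $1/\mu_*\in S_{h_*}$. All retained values are smaller than $\mu_*$, and at least $k_+$ of them are nonnegative. Hence the eigenvalues between $\mu_*$ and the preceding Ritz value have indices $l\ge k_+$. Their reciprocals lie in $S_{h_*}\cup\dots\cup S_Q$. By Lemma~\ref{lem:basic}(ii), some $h\ge h_*$ has $N_{j,h}\ge\rho_j/\sqrt{2Q}$, and so
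\begin{equation}\label{small}
\rho_j\le\sqrt{2Q}\,\Gamma^{-h_*}\Lambda_j=(bQ)^{-k}\Gamma^{1-h_*}\Lambda_j .
\end{equation}
We now bound the three kinds of terms in $\Lambda_{j+1}$.

(a) By \eqref{small}, $\rho_{j+1}\le\rho_j\le Q^{-s}\Lambda_j\le G\Lambda_j$.

(b) Let $h\ge h_*-1$ and $1/\lambda\in S_h$. Every discarded $\mu$ has $1/\mu\le1/\mu_*$, so
\[
-\delta\le-2b/Q\le1/\lambda-1/\mu\le b-1/\mu .
\]
Thus $|R_j(\lambda)|\le G$, and $N_{j+1,h}\le GN_{j,h}$.

(c) Let $h\le h_*-2$ and $1/\lambda\in S_h$. Then
\[
\lambda-\mu_*=\lambda\mu_*(1/\mu_*-1/\lambda)\ge\frac1{bQ}.
\]
Since all zeros of $\phi_j$ are smaller than $\mu_*$, we get $\lambda^s|\phi_j(\lambda)|\ge b^{-k}Q^{s-k}$. Relations \eqref{same} and \eqref{small} now give
\[
\Gamma^hN_{j+1,h}\le\Gamma^hb^kQ^{k-s}\rho_j\le Q^{-s}\Gamma^{h+1-h_*}\Lambda_j\le G\Lambda_j .
\]
This proves \eqref{step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
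Put $\omega=(1/\lambda_i-a)/(2/\lambda_i-a-b)\in(0,1)$. For $y\in[a,b]$, the inequality of the weighted means gives
\[
(b-y)^\omega(y-a)^{1-\omega}\le\omega(b-y)+(1-\omega)(y-a)=\gamma_i|1/\lambda_i-y| .
\]
The left-hand side vanishes at $a$ and $b$, while the right-hand side has a positive lower bound. Hence there is a $\delta>0$, depending only on $a$, $b$ and $\lambda_i$, such that
\[
\max\{b-y,\delta\}^\omega\max\{y-a,\delta\}^{1-\omega}\le\gamma_i|1/\lambda_i-y|,\qquad y\in[a,b].
\]
Raise the two inequalities \eqref{key} to the powers $\omega$ and $1-\omega$ and multiply them. By \eqref{loc} and \eqref{filter},
\[
\rho_j\le C_0\gamma_i^{sj}\prod_\mu|1-\mu/\lambda_i|=C_0\gamma_i^{sj}\,\frac{|z_j^{(i)}|}{|z_0^{(i)}|}.
\]
Here $|z_0^{(i)}|=|c_i||\lambda_i|^{1-k}\ge|c_i|$, and $z_j^{(i)}\ne0$ by \eqref{loc}. Lemma~\ref{lem:basic}(iii) now yields \eqref{main}. Finally, every searching subspace is generated by a vector with a nonzero $i$-th component, so it contains $x_i$ if it is invariant.
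\end{proof}

The exponent $sj$ counts the outer iterations after the first restart. The factor $\gamma_i$ is the best one attainable by a shifted power step with $H^{-1}$ that damps $[a,b]$ relative to $1/\lambda_i$. Since $1/\lambda(\sigma)$ is an affine function of $1/(\sigma^2-\tau^2)$, this factor can be evaluated with the latter quantity instead. The constant $C$ supplied by the proof is very large when the gaps are small. However, it does not depend on $n$, on $x_0$, on the conditioning of $M$, or on the rest of the spectrum.

\subsection{Asymptotic rate and approximate GSVD components}

We use Saad's bound \cite[Chapter 4]{saad} in the following form. Let $\Z$ be spanned by some Ritz vectors of a subspace $\X$, and let all omitted Ritz values be at least $\eta$ away from $\lambda_i$. Then
\begin{equation}\label{saad}
\sin\angle(x_i,\Z)\le\sqrt{1+\eta^{-2}}\,\sin\angle(x_i,\X).
\end{equation}
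Indeed, let $f$ be the part of $x_i$ orthogonal to $\X$. Every Ritz pair satisfies $(\lambda_i-\mu)\langle\tilde x,x_i\rangle=\langle\tilde x,Hf\rangle$, and \eqref{saad} follows from Bessel's inequality and $\|H\|\le1$.

An accurate subspace need not give an accurate Ritz vector, because a spurious Ritz value may lie next to $\lambda_i$ \cite{js}. Part (ii) below shows that this cannot happen at both of the last two steps of a late cycle.

\begin{theorem}\label{thm:ritz}
Under the assumptions of Theorem~\ref{thm:main}, suppose that no breakdown occurs, and let $j\to\infty$.

{\rm(i)} Let $T_s$ be the Chebyshev polynomial of degree $s$, and put $g_i=\min\{\lambda_{k_+}-\lambda_i,\ \lambda_i-\lambda_{-k_-}\}$. Then
\[
\sin\angle(x_i,\X_{j+1})\le(1+o(1))\,\frac{\sqrt{1+g_i^{-2}}}{T_s(1/\gamma_i)}\,\sin\angle(x_i,\X_j).
\]

{\rm(ii)} At least one of the subspaces of dimensions $k-1$ and $k$ in cycle $j$ yields an approximate component for which $\|r\|_2$ and the errors in $\sigma_i,u_i,v_i,x_i$, with a suitable sign, are $\OO(\gamma_i^{sj})$.
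\end{theorem}

\begin{proof}
Let $E$ have the columns $x_l$ with $l\in\mathcal I$ and $c_l\ne0$, and let $\E$ be its range. By \eqref{loc} and \eqref{saad}, each such $x_l$ satisfies
\begin{equation}\label{ret}
\sin\angle(x_l,\Y_j)\le\sqrt{1+g_l^{-2}}\,\sin\angle(x_l,\X_j)=\OO(\gamma_l^{sj}).
\end{equation}

(i) Let $P$ be the orthogonal projector onto $\Y_j$. Put $D=(I-P)E$, so that $\|D\|\to0$, and write $x_i=Ee$. With $*$ denoting the adjoint, $\Y_j$ contains
\[
PE(I-D^*D)^{-1}e=x_i+f,\qquad f=-(I-EE^*)(I-DD^*)^{-1}De .
\]
Here $f\perp\E$ and $\|f\|\le(1+o(1))\sin\angle(x_i,\Y_j)$. The vector $f$ involves only eigenvalues with $1/\lambda_l\in[a,b]$. By \eqref{expand}, $\X_{j+1}$ contains $g(H^{-1})(x_i+f)$ for every polynomial $g$ of degree at most $s$. Take for $g$ the Chebyshev polynomial of $[a,b]$, and use \eqref{ret}.

(ii) Call the two subspaces $\Z_j\subset\X_j$. Both contain $\Y_{j-1}$. We claim that there is an $\eta>0$ such that, for all large $j$, one of them has at most one Ritz value within $\eta$ of $\lambda_i$. Granting this, \eqref{saad} and \eqref{ret} give a Ritz vector $\tilde x=x_i+\OO(\gamma_i^{sj})$. The other quantities depend smoothly on $\tilde x$, because $0<\sigma_i<\infty$.

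Suppose that the claim is false. Along a subsequence, $\Z_j\to\Z$ and $\X_j\to\X$, where $\lambda_i$ is a multiple Ritz value of both limits and
\[
\E\subset\Z\subset\X,\qquad H^{-1}\Z\subset\X,\qquad \dim\X=\dim\Z+1 .
\]
Choose Ritz vectors $\hat z\in\Z$ and $\hat x\in\X$ for $\lambda_i$ that are orthogonal to $x_i$, and hence to $\E$. They are combinations of the $x_l$ with $l\notin\mathcal I$. On the span of those vectors, $W=I-\lambda_iH^{-1}$ is positive definite.

For every $y\in\Z$ we have $\langle W\hat x,y\rangle=\langle(H-\lambda_iI)\hat x,H^{-1}y\rangle=0$. Hence $\hat x\notin\Z$, and $\X=\Z+{\rm span}\{\hat x\}$. The vector $(H-\lambda_iI)\hat z$ is orthogonal to $\Z$. It is also orthogonal to $\hat x$, since $\hat z\in\X$. It is therefore orthogonal to $H^{-1}\hat z\in\X$. This means that $\langle W\hat z,\hat z\rangle=0$, a contradiction.
\end{proof}

At most one Ritz value lies in $[\lambda_{-1},\lambda_1]$. For $i=\pm1$, the approximation in (ii) is therefore one of the two nearest to $\tau$ on its side. So if $k_\pm\ge2$, $c_{\pm1}\ne0$, and the test \eqref{stop} is applied to these four approximations, then both neighbors of $\tau$ are obtained to any $tol>0$ in finitely many steps.

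\subsection{The nearest restart}

Call $\sigma_i$ \emph{active} if $c_i\ne0$ and $\lambda_i$ is never exactly equal to a discarded Ritz value. By \eqref{filter}, this means that $z_j^{(i)}\ne0$ for all $j$.

\begin{theorem}\label{thm:near}
Let the nearest restart be used, and suppose that no breakdown occurs. List only the active values in \eqref{label}. Then there are integers $k_-,k_+\ge0$ with $k_-+k_+=k_{\min}$, a number $\gamma<1$ and an infinite set $J$ of cycles such that
\[
\sin\angle(x_i,\X_j)=\OO(\gamma^j),\qquad j\in J,\quad -k_-<i<k_+,\quad i\ne0 .
\]
There are at least $k_{\min}-2$ such indices $i$.
\end{theorem}

\begin{proof}
Let $D_j$ be the least $d(\mu)$ among the values discarded from $\X_j$, and put $D=\liminf D_j$. The interval $\{d\le D_j\}$ contains at least $k_{\min}+1$ Ritz values. By Lemma~\ref{lem:basic}(ii), it contains $k_{\min}$ eigenvalues $\lambda_l$ with
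\begin{equation}\label{vis}
|z_j^{(l)}|\ge\rho_j/\sqrt{2n}>0 .
\end{equation}
Choose $J$ so that $D_j\to D$ along $J$ and these eigenvalues are the same for all $j\in J$. They are active, and they satisfy $d(\lambda_l)\le D$. Let $k_+$ of them be positive and $k_-$ negative.

Let $1\le i<k_+$, and let $\lambda_l$ be the largest of these eigenvalues, so that $0<\lambda_i<\lambda_l$. Every limit point $\mu$ of the whole sequence of discarded values has $d(\mu)\ge D\ge d(\lambda_l)$. Hence $\mu<0$ or $\mu\ge\lambda_l$, and in both cases $|1-\mu/\lambda_l|<|1-\mu/\lambda_i|$. The limit points form a compact set. So there is a $\gamma<1$ such that $|R_j(\lambda_l)|\le\gamma|R_j(\lambda_i)|$ for all large $j$, and thus $|z_j^{(l)}/z_j^{(i)}|=\OO(\gamma^j)$.

For $j\in J$, the assertion now follows from \eqref{vis} and Lemma~\ref{lem:basic}(iii). Negative $i$ are treated in the same way.
\end{proof}

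Along a subsequence, then, the nearest restart acts like a bracketing restart whose parameters it chooses itself. With the default $k_{\min}=3$, it approaches one of the two active neighbors of $\tau$. The next section shows that this may be the wrong one.

\section{Examples of stagnation}\label{sec:4}

We begin with an example that can be checked by hand.

\begin{example}\rm
Let $\tau=1$, $k_{\min}=1$ and $k_{\max}=3$. Let $A$ and $B$ be positive diagonal matrices, and take
\[
A^2=I-B^2=\diag\Big\{\frac{29}{60},\frac5{12},\frac34,\frac{27}{52}\Big\},\qquad
x_0=\frac{[\sqrt{600},\sqrt{210},\sqrt{56},\sqrt{65}]^T}{\sqrt{931}} .
\]
Then $H=(4Y)^{-1}$ with $Y=\diag\{-15,-3,1,13\}$. The vector
\[
\tilde x=\tfrac1{96}(Y+11I)(Y-9I)x_0=\diag\{1,-1,-1,1\}\,x_0
\]
satisfies $(H+\frac1{76}I)\tilde x\perp x_0,Yx_0,Y^2x_0$. So the Ritz values of $\X_0$ are $-\frac1{76}$, $-\frac1{44}$ and $\frac1{36}$, the nearest restart retains $\tilde x$, and the iteration is periodic.

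Every searching subspace is orthogonal to a unit vector whose squared entries are proportional to $\frac1{29400},\frac1{210},\frac1{56},\frac1{3185}$. These entries exceed $0.038$ in modulus, and the eigenvalues of $H$ are more than $0.035$ apart. By \eqref{res}, $\|r\|_2>0.038\cdot0.035$ at every step, while $\tilde\beta\|A\|_1+\tilde\alpha\|B\|_1<1.16$. Hence \eqref{stop} always fails for $tol\le10^{-3}$. In particular, the default switching tolerance $10^{-4}$ of \cite{hj} is never reached.
\end{example}

Larger restart dimensions do not prevent this behavior, and its effect is not confined to a null set of starting vectors.

\begin{theorem}\label{thm:stag}
Let $\tau>0$, $k_{\min}\ge1$ and $k_{\max}\ge k_{\min}+2$. There are constants $c,tol_0>0$ and a diagonal pair of order $k_{\max}+1$, with $M=I$ and simple nontrivial generalized singular values, such that the exact algorithm with the nearest restart and $tol,fixtol\le tol_0$ behaves as follows.

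{\rm(i)} For some $x_0$ with all $c_i\ne0$, it never stops. The unique closest value to $\tau$ is $\sigma_{-1}$, and $\inf_j\sin\angle(x_{-1},\X_j)>0$.

{\rm(ii)} If $x_0$ is uniformly distributed on the unit sphere, then for every $N\ge1$ it takes more than $N$ outer iterations with probability at least $c/N$. In particular, the expected number of outer iterations is infinite.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $k_\pm\ge1$, $k_{\min}=k_-+k_+$ and $k_{\max}\ge k_{\min}+2$, and let $i=-k_-$ or $i=k_+$. For every $\tau>0$, there are a pair and a starting vector with all $c_l\ne0$ for which the bracketing restart gives $\inf_j\sin\angle(x_i,\X_j)>0$.
\end{theorem}

Both proofs use a family of cycles of period two. These are modeled on the cycles found by Akaike \cite{akaike} and Forsythe \cite{forsythe} for gradient methods.

\subsection{A fixed point of the restart}

Let $n=k+1$ and $M=I$, and let $H$ be diagonal with distinct entries. Any distinct nonzero points interior to $\lambda([0,\infty])$ can be prescribed as these entries. If $z$ has no zero entry, then $\K_k(z)=q^\perp$, where $\|q\|=1$ and
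\begin{equation}\label{normal}
q_l\quad\text{is proportional to}\quad\Big(z^{(l)}\prod_{l'\ne l}(\lambda_l-\lambda_{l'})\Big)^{-1}.
\end{equation}
Put $w(\lambda_l)=q_l^2=\sin^2\angle(x_l,q^\perp)$. The Ritz polynomial of $q^\perp$ is
\[
\pi(\lambda)=\sum_lw(\lambda_l)\prod_{l'\ne l}(\lambda-\lambda_{l'}),
\]
and the Ritz vector for $\mu$ is a multiple of $(H-\mu I)^{-1}q$. By \eqref{filter}, one cycle is the map
\begin{equation}\label{map}
F(w)(\lambda_l)=\frac{w(\lambda_l)R(\lambda_l)^{-2}}{\sum_{l'}w(\lambda_{l'})R(\lambda_{l'})^{-2}},
\end{equation}
where $R$ is formed from the discarded zeros of $\pi$. This map preserves positivity of $w$.

Let $s\ge2$. Choose $\mu_1<0<\mu_2<\dots<\mu_s$ interior to $\lambda([0,\infty])$, and put $R_*(\lambda)=\prod_{l=1}^s(1-\mu_l/\lambda)$. For small $L>0$, the equation $|R_*|=L$ has a solution close to each $\mu_l$ on either side. Select $s+2$ of these solutions so that
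\[
\xi_0<\mu_1<\xi_1<0<\xi_2<\mu_2<\xi_3<\dots<\mu_s<\xi_{s+1}.
\]
Since $|R_*|$ increases on $(\mu_1,0)$ and decreases on $(0,\mu_2)$, we have $|R_*|>L$ on $(\xi_1,\xi_2)\setminus\{0\}$. Choose distinct points $\mu_0,\zeta_1,\dots,\zeta_{k_{\min}-1}$ in that set. The $\xi_l$ and the $\zeta_l$ are the $k+1$ eigenvalues of $H$. Define
\begin{equation}\label{fix}
w_*(\zeta_l)=0,\qquad
w_*(\xi_l)=\frac{\prod_{h=0}^s(\xi_l-\mu_h)}{\prod_{l'\ne l}(\xi_l-\xi_{l'})}.
\end{equation}
By interlacing, the numbers $w_*(\xi_l)$ are positive. They sum to one, and the corresponding $\pi$ has the simple zeros $\mu_0,\dots,\mu_s,\zeta_1,\dots,\zeta_{k_{\min}-1}$.

For $w$ near $w_*$ in the hyperplane $\sum w=1$, define $F$ by \eqref{map}, discarding the zeros near $\mu_1,\dots,\mu_s$. Then $F$ is analytic and $F(w_*)=w_*$.

We need the following reduction theorem \cite[Chapter 5]{sstc}. Suppose that a smooth local diffeomorphism has a fixed point at which all eigenvalues of its derivative have modulus at most one. Then, in suitable $C^1$ coordinates $(v,e)$ centered at that point, it has the form
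\begin{equation}\label{reduce}
(v,e)\mapsto(f_1(v),f_2(v,e)),\qquad |f_2(v,e)|\le c_*|e|,\quad c_*<1,
\end{equation}
where all eigenvalues of $Df_1(0)$ have modulus one.

\begin{lemma}\label{lem:slow}
For every neighborhood $\W$ of $w_*$, there are a compact set $\mathcal C$ of positive weight vectors and a constant $c>0$ with two properties. Some orbit of $F$ that starts in $\mathcal C$ stays in $\W$ forever. For every $j\ge1$, the points of $\mathcal C$ whose orbits stay in $\W$ for $j$ cycles have measure at least $c/j$ in the hyperplane.
\end{lemma}

\begin{proof}
We first study $F$ on the invariant set $\F=\{w:\ w(\zeta_l)=0\text{ for all }l\}$. There the $\zeta_l$ are zeros of $\pi$. Near $w_*$ we use as coordinates the reciprocal $\nu$ of the zero near $\mu_0$ and the monic polynomial $\chi$ whose zeros are the reciprocals of the $s$ discarded values. A subscript $+$ denotes the next cycle. Put $y_l=1/\xi_l$ and $\Delta=\nu_+-\nu$.

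Up to normalization and a fixed factor depending on $l$, the weight $w(\xi_l)$ equals $(y_l-\nu)\chi(y_l)$. Also, $R(\xi_l)$ is proportional to $\chi(y_l)$. Hence \eqref{map} says that, for some $\varkappa\ne0$,
\begin{equation}\label{star}
(y-\nu_+)\chi_+(y)\chi(y)=\varkappa\,(y-\nu),\qquad y=y_0,\dots,y_{s+1}.
\end{equation}
In particular, $\chi_+\chi=\varkappa(1+\OO(\Delta))$ at all the nodes, so that
\begin{equation}\label{two}
F(F(w))=w+\OO(\Delta).
\end{equation}

Let $[g]$ be the divided difference of $g$ at $y_0,\dots,y_{s+1}$. It vanishes for polynomials of degree at most $s$. Solve \eqref{star} once for $\chi_+$ and once for $\chi$, and use $[\chi_+]=[\chi]=0$. This gives
\begin{equation}\label{dd}
\Big[\frac1\chi\Big]=-\Delta\Big[\frac1{(y-\nu_+)\chi}\Big],\qquad
\Big[\frac1{\chi_+}\Big]=-\Delta\Big[\frac1{(y-\nu_+)\chi_+}\Big].
\end{equation}
At $w_*$ the polynomial $\chi=\chi_*$ has the same modulus $L_*$ at all the nodes, so $1/\chi_*=\chi_*/L_*^2$ there. Both brackets on the right of \eqref{dd} then equal $-L_*^{-2}\chi_*(\nu)/\prod_l(\nu-y_l)\ne0$. Comparing the second identity with the first one for the next cycle, we get $\Delta_+=\Delta(1+\OO(\Delta_+))$. Thus
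\begin{equation}\label{drift}
\Delta_+=\Delta+\OO(\Delta^2).
\end{equation}

Next, write $\chi=\chi_*+g$ with $\deg g<s$. Expanding $1/\chi$ at the nodes and using $[\chi_*]=[g]=0$, we find
\[
[1/\chi]=L_*^{-4}[g^2\chi_*]+\OO(|g|^3).
\]
This has two consequences. First, $\Delta=\OO(|w-w_*|^2)$ by \eqref{dd}. So \eqref{two} shows that the eigenvalues of $DF(w_*)$ along $\F$ are $\pm1$. Second, since $s\ge2$, we may take $g=\varepsilon(1+\varsigma y)$. As $[y\chi_*]=1$, this gives $[g^2\chi_*]=\varepsilon^2(2\varsigma+\OO(\varsigma^2))$. Hence $\Delta$ takes both signs in every ball $\mathcal B\subset\F$ around $w_*$.

Fix a small closed ball $\mathcal B$. It contains a zero of $\Delta$, which is a fixed point of $F\circ F$ by \eqref{two}. Join two small balls in $\mathcal B$ on which $\Delta$ has opposite signs by parallel segments. Since $\Delta$ is Lipschitz, Fubini's theorem shows that $\{w\in\mathcal B:|\Delta|\le\varepsilon\}$ has measure at least $c_1\varepsilon$ in $\F$ for small $\varepsilon$. Take an orbit that starts in this set. By \eqref{drift}, \eqref{two} and induction, if $c_2$ is small, then for $c_2/\varepsilon$ cycles it has $|\Delta|\le2\varepsilon$, and its even iterates move by $\OO(c_2)$ in total. With $\mathcal B$ and $c_2$ small, it stays during that time in any prescribed neighborhood of $w_*$. This proves the lemma if $k_{\min}=1$.

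If $k_{\min}>1$, then \eqref{map} shows that the remaining eigenvalues of $DF(w_*)$ are $L^2/R_*(\zeta_l)^2\in(0,1)$. So \eqref{reduce} applies. The tangent space of $\F$ is the spectral subspace for $\pm1$. Therefore $v$ is a chart on $\F$, and $v$ together with the $w(\zeta_l)$ is a $C^1$ chart of the hyperplane. Along any nearby orbit, $e$ contracts, while $v$ evolves exactly as on the orbit in $\F$ with the same initial $v$. The set
\[
\mathcal C=\{w:\ v\in v(\mathcal B),\ \ \varepsilon_0\le w(\zeta_l)\le2\varepsilon_0\text{ for all }l\}
\]
thus has both properties when $\mathcal B$ and $\varepsilon_0>0$ are small.
\end{proof}

\subsection{Proofs of the two theorems}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $i=-k_-$, take $\mu_0<0$. Place $k_--1$ of the $\zeta_l$ in $(\mu_0,0)$ and $k_+$ of them in $(0,\xi_2)$. Then $\lambda_i=\xi_1$, and near $w_*$ the bracketing restart is the map $F$. On the orbit from Lemma~\ref{lem:slow}, $\sin^2\angle(x_i,\X_j)=w(\xi_1)$ stays close to $w_*(\xi_1)>0$. The starting vector is determined by \eqref{normal} and \eqref{filter}.

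For $i=k_+$, take $\mu_0>0$. Place $k_+-1$ of the $\zeta_l$ in $(0,\mu_0)$ and $k_-$ of them in $(\xi_1,0)$. Then $\lambda_i=\xi_2$, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stag}]
Choose $d(\mu_1)<d(\mu_2)$, and then $L$ so small that $d(\mu_1)<d(\xi_2)$. Choose a number $D_0\in(d(\xi_1),d(\mu_1))$, and positive $\zeta_l$ with $D_0<d(\zeta_l)<d(\mu_1)$. Take $\mu_0\in(\xi_1,0)$. Near $w_*$, the nearest restart is then the map $F$. The closed interval $\{d\le D_0\}$ contains the single eigenvalue $\xi_1=\lambda_{-1}$, in its interior.

Let $\mu$ be the Ritz value near $\mu_0$. Its unit Ritz vector $\hat x$ satisfies
\[
\|(H-\mu I)\hat x\|=\|(H-\mu I)^{-1}q\|^{-1}\le|\mu-\xi_1|/\sqrt{w(\xi_1)} .
\]
By \eqref{fix}, the right-hand side is $\OO(\sqrt{\mu_0-\xi_1})$ at $w_*$. Every subspace containing $\hat x$ has a Ritz value within this distance of $\mu$. Fix $\mu_0$ so close to $\xi_1$, and then $\W$ so small, that for $w\in\W$ this Ritz value lies in $\{d\le D_0\}$ and $w(\xi_1)\ge w_*(\xi_1)/2$.

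Suppose that the weights of $\X_j$ and $\X_{j+1}$ lie in $\W$. Every subspace of cycle $j+1$ contains the retained vector $\hat x$, so its selected Ritz value lies in $\{d\le D_0\}$. That value is at least some fixed $\eta>0$ away from all eigenvalues other than $\xi_1$. The selected Ritz vector $\tilde x$ lies in $\X_{j+1}$. Hence \eqref{res} gives
\[
\|r\|_2\ge\eta\sin\angle(\tilde x,x_{-1})\ge\eta\sqrt{w_*(\xi_1)/2}.
\]
If the initial weights lie in $\mathcal C$, then all eigenvectors are bounded away from $\X_0$, so the residuals of cycle $0$ have a positive lower bound as well. For a small $tol_0$, the algorithm therefore neither stops nor switches while an orbit from $\mathcal C$ stays in $\W$.

Part (i) now follows from Lemma~\ref{lem:slow}. By \eqref{normal} and \eqref{filter}, the map from $x_0$ to the weights of $\X_0$ is a diffeomorphism from each open orthant of the unit sphere onto the open simplex. For a uniformly distributed $x_0$, these weights thus have a density with a positive lower bound on $\mathcal C$. So (ii) follows from Lemma~\ref{lem:slow} too.
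\end{proof}

Theorem~\ref{thm:main} applies to the pair of Theorem~\ref{thm:stag} with $k_-=k_+=2$ whenever $k_{\min}\ge4$. With the same storage, the bracketing restart then reaches $\sin\angle(x_{-1},\X_j)\le\varepsilon$ within $\OO(1+\log(1/(|c_{-1}|\varepsilon)))$ cycles. This number has a finite expectation.

\section{Conclusions}\label{sec:5}

We have shown that the exact CPF-JDGSVD algorithm with a fixed interior target can fail to converge under the usual restart. The standard extraction need not be abandoned on this account. A restart that keeps one spare Ritz value on each side of the target gives global linear convergence of the enclosed components present in the starting vector, and the spare value cannot in general be dropped. The convergence proofs use only the self-adjointness of $H$, so after scaling they apply to the exact Jacobi--Davidson method for any symmetric definite pencil.

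Our results do not cover inexact inner iterations or the dynamic shift. For the nearest restart we have proved convergence only along a subsequence. The count $k_{\min}-2$ in Theorem~\ref{thm:near} cannot be raised to $k_{\min}$, because only the $k_{\min}-1$ vectors belonging to the $\zeta_l$ are approached in Section~\ref{sec:4}. We do not know whether it can be raised to $k_{\min}-1$.

\end{document}
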